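# The Capacity Exponent of Pure Dynamic Programming for the Multiple-class Binary Knapsack Problem with Doubling Multiplicities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multiple-class 0-1 form of Vanderbeck (2002) replaces each of the $n$ variables of an integer knapsack problem by its binary digits, and allows each digit to have its own profit. This paper asks how far Bellman's dependence on the capacity $W$ can be improved for that form when $n$ is fixed. Call a class *doubling* if each multiplicity is at least twice the previous one, as is the case for binary digits. With integer weights, a problem with $n\ge2$ doubling classes can be solved in $O(W^{1-1/n})$ arithmetic operations. The main results are unconditional lower bounds for pure dynamic programs, i.e., $(\max,+)$ recursions that may depend on the constraints in any way but must be correct for all profits. In this model, the exponent $1-1/n$ is optimal for doubling classes, for every $n\ge2$. When the multiplicities are exactly $1,2,4,\ldots$, the optimal exponent is $1-(1+o(1))/n$ as $n$ grows, and it is at least $1/50$ for every $n\ge2$.

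**Keywords:** Knapsack problem, binary expansion, dynamic programming, lower bounds.

## 1 Introduction

In the Bounded Multiple-Class Binary Knapsack Problem (BMCBKP), the items come in $n$ classes. Class $i$ has a weight $w_i$, a bound $b_i$ and $n_i$ items. Its $j$th item has a multiplicity $m_{ij}$ and a profit $p_{ij}\ge0$. With $W$ denoting the capacity, the problem is

$$\max\ \sum_{i,j}p_{ij}\,x_{ij}\tag{1}$$

subject to

$$\sum_{i,j}m_{ij}\,w_i\,x_{ij}\le W,\tag{2}$$

$$\sum_{j}m_{ij}\,x_{ij}\le b_i\qquad\text{for } i=1,\ldots,n,\tag{3}$$

$$x_{ij}\in\{0,1\}\qquad\text{for all } i,j.\tag{4}$$

All data other than the profits are positive integers. We write $E$ for the set of items, $m=|E|$ for their number, $a_e=m_{ij}w_i$ for the weight of item $e=(i,j)$, and $a(X)$ for the weight of a set $X\subseteq E$.

A class is *binary* if $m_{ij}=2^{j-1}$ for all $j$. Binary classes are those produced by Vanderbeck's duplicate-free transformation of a bounded integer knapsack problem. More generally, a class is *doubling* if $m_{i,j+1}\ge2m_{ij}$ for all $j$. After items heavier than $W$ are discarded, an instance with $n$ doubling classes has $m\le n(1+\log_2W)$.

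A *pure dynamic program* for given constraints (2-4) is a finite sequence of gates. Each gate takes the maximum or the sum of two operands, and an operand is a profit, a real constant or an earlier gate. The output must equal the optimum of (1-4) for every $p\ge0$. The *size* of the program is its number of gates. The program may depend on the constraints in any way, and the cost of finding it is not counted. This is the standard model of tropical circuits (Jerrum and Snir, 1982; Jukna, 2023).

Let $\tau_n$ be the infimum of all $\tau$ such that the instances with at most $n$ doubling classes have pure dynamic programs of size $O(W^\tau)$. Define $\tau_n^{\rm bin}$ in the same way for binary classes. We prove that

$$\tau_n=1-\frac1n\quad\text{for every } n\ge2,\qquad\qquad \tau_n^{\rm bin}=1-\frac{1+o(1)}{n}\quad\text{as } n\to\infty .$$

Section 3 gives the algorithm. It also runs in $O(2^{m(n-1)/(2n-1)})$ operations, which is $O(2^{m/3})$ for two classes. Section 4 constructs doubling instances on which both running times are optimal among pure dynamic programs, up to subpolynomial factors. Section 5 treats binary classes, for which we also show that $\tau_n^{\rm bin}\ge1/50$ for all $n\ge2$. Section 2 explains where the question comes from and reviews earlier work.

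## 2 Motivations

Vanderbeck (2002) introduced BMCBKP as the pricing problem of a branch-and-price algorithm for cutting stock. Branching on a binary digit changes the profit of that digit and leaves the constraints as they are. He showed that the LP relaxation is solvable in linear time, and concluded that exact methods for the 0-1 knapsack problem can be adapted to the model. This leaves open what the digit structure is worth to an exact method. When $p_{ij}=m_{ij}p_i$ and the classes are binary, the problem is an integer program in $n$ variables, and hence polynomial for fixed $n$ (Lenstra, 1983). After branching, that argument is no longer available.

Since the constraints stay fixed while the profits change, it is natural to build one recursion and evaluate it at every pricing call. Pure dynamic programs describe this situation. They include Bellman's recursion, longest path computations in decision diagrams and arc-flow networks with any item order, and the hypergraph recursions of Martin, Rardin and Campbell (1990). In the last two cases the costs are taken to be sums of item profits. The model excludes fathoming by profit-dependent bounds, and it excludes algebraic methods such as those behind the subquadratic $(\min,+)$-convolution of Alman and Vassilevska Williams (2026). Our lower bounds say nothing about such methods.

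The general pseudo-polynomial algorithms are at least linear in $W$ on the instances considered here. Bellman's (1957) bound of $O(mW)$ was recently improved by a doubly logarithmic factor (Seddighin and Seddighin, 2026). The $\tilde O(m+a_{\max}^2)$ algorithms of Bringmann (2024) and Jin (2024) do not help, since the top digit of a class can weigh more than $W/2$. In terms of $m$, the classical bound is the $2^{m/2}$ of Horowitz and Sahni (1974).

Our upper bound is elementary. It relies on the lexicographic structure of a single superincreasing knapsack (see Gupte, 2016). For binary classes whose weights $w_i$ all have the same order of magnitude, the exponent $1-1/n$ can also be obtained by taking the better of enumeration and the carry automaton of Boudet and Comon (1996). The main contribution lies in the lower bounds.

Earlier lower bounds concern different instances. Chvátal (1980) used random weights to obtain knapsack problems that are hard for branch-and-bound with dominance. Pelleriti and Pokutta (2026) prove a bound of $2^{\Omega(m)}$ in the stronger model of extended formulations. Neither result restricts the weights to a fixed number of doubling sequences, and neither determines an exponent. Binary classes are related to decision diagrams for integer multiplication (Bryant, 1991; Woelfel, 2005). In those proofs, however, the multiplier may be chosen after the variable order. Here, one choice of weights must defeat every way of decomposing the item set.

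## 3 Dynamic Program for Doubling Classes

Let $n\ge2$ be fixed, and assume that every item weighs at most $W$. A doubling class has two properties.

* (D1) Each item outweighs all lighter items of the class together. The items of weight at most $t$ weigh less than $2t$ together.
* (D2) Two different sets of items of the class, using only items of weight at least $t$, differ in weight by at least $t$.

For (D2), let $c_1<c_2<\cdots$ be the weights that are at least $t$, and let $c_v$ be the largest on which the two sets disagree. The difference is at least $c_v-c_{v-1}-\cdots-c_1$, which is at least $c_1$ by induction on $v$.

Let $\bar x$ be obtained by filling each class greedily up to its bound, heaviest item first. By (D1), constraint (3) says that $x$ is lexicographically at most $\bar x$ within each class. If items are decided heaviest first, (3) can therefore be enforced with one flag per class, which records whether the decisions so far agree with $\bar x$.

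Number all items so that $a_1\ge\cdots\ge a_m$. At stage $k$, items $1,\ldots,k-1$ have been decided. By (D1), the remaining items have total weight $R_k<2n\,a_k$. A state consists of the $n$ flags and of the residual capacity, replaced by $R_k$ if it is larger. The state determines the feasible completions, so (1-4) is a longest path problem on the reachable states. Each state has at most two outgoing arcs.

Let $N_k$ be the number of residual capacities that occur at stage $k\le m$. We claim that

$$N_k\le2n\,a_k,\qquad N_k\le1+2n\,(2W/a_k)^{n-1},\qquad N_k\le1+2n\cdot2^{(k-1)(1-1/n)}.\tag{5}$$

The first bound holds because the residual is an integer between $0$ and $R_k$. For the other two, fix the past decisions in all classes but one. By (D2), at most $2n$ choices in the remaining class leave a residual in $[0,R_k)$. Again by (D2), each class offers at most $W/a_k+1\le2W/a_k$ feasible choices, which gives the second bound. Taking the remaining class to be one with the most decided items gives the third.

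Set $t=(2W)^{1-1/n}$. Use the first bound when $a_k\le t$ and the second when $a_k>t$. Within each class, both sums are dominated by geometric series, so

$$\sum_{k\le m}N_k\le m+4n^2t+4n^2(2W/t)^{n-1}=m+8n^2t .$$

Alternatively, set $k^*=\lceil mn/(2n-1)\rceil$ and use the third bound for $k\le k^*$. For $k>k^*$, round the residual down to a subset sum of the remaining items. This preserves the feasible completions and leaves at most $2^{m-k+1}$ values. The total is then $O(2^{m(n-1)/(2n-1)})$.

There are at most $2^n$ flag patterns. Transitions are monotone in the residual, so each stage, like each list of subset sums, is generated in linear time by merging sorted lists. We have proved the following.

**Proposition 1** *For fixed $n\ge2$, a BMCBKP with $n$ doubling classes can be solved in*

$$O\big(\min\{W^{1-1/n},\ 2^{m(n-1)/(2n-1)}\}\big)$$

*arithmetic operations, and it has a pure dynamic program of that size.*

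## 4 Lower Bound for Doubling Classes

We identify solutions with subsets of $E$, and call a feasible solution *tight* if its weight is exactly $W$. Given a partition $(A,B,C)$ of $E$, in which parts may be empty, a *cell* is the set of tight solutions $X$ with prescribed values of $a(X\cap A)$, $a(X\cap B)$ and $a(X\cap C)$.

The next lemma adapts the usual rectangle decomposition of monotone circuits (Jerrum and Snir, 1982; Bova, Capelli, Mengel and Slivovsky, 2016). All our lower bounds come from it, with different notions of a large set.

**Lemma 1** *Let some subsets of $E$ be called large. Assume that $E$ is large, that supersets of large sets are large, and that every large set has at least two items. If there is a pure dynamic program of size $s$, then the tight solutions are covered by at most $2s+1$ cells, in each of which $A\cup B$ is large while $A$ and $B$ are not.*

**Proof:** Replacing all constants by $0$ turns the computed function $f(p)$ into $\lim_{t\to\infty}f(tp)/t$. This equals $f(p)$, because the optimum is positively homogeneous. So we assume that all constants are $0$.

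Associate with each node $g$ a set $P(g)$ of nonnegative integer vectors. It is a unit vector for a profit, the zero vector for a constant, the union of the operands' sets for a maximum, and their Minkowski sum for a sum. The value of $g$ is $\max\{p\cdot v:v\in P(g)\}$. Let $S(g)$ be the union of the supports of the vectors in $P(g)$, and let $P$ be the set associated with the output.

Taking for $p$ a unit vector shows that $P$ consists of 0-1 vectors. Taking $p=a$ shows that they weigh at most $W$. Taking for $p$ the incidence vector $x$ of a tight solution shows that $P$ contains some $v\ge x$. Since weights are positive, $v=x$. Thus $P$ contains all tight solutions.

Place a dummy gate above the output. It is treated as a maximum with a single operand, and we set $S=E$ for it. Given a tight solution $X$ with incidence vector $x$, we walk down from the dummy gate, starting with $u=0$ and maintaining

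$$x=u+v,\qquad u\ge0,\qquad v\in P(g),\qquad u+P(g)\subseteq P,\qquad S(g)\text{ large}.$$

At a maximum, we choose an operand $g'$ with $v\in P(g')$, and move to it if $S(g')$ is large. At a sum, we write $v=v'+v''$ with $v'\in P(g')$ and $v''\in P(g'')$. If one operand has a large support, we move to it and add the other vector to $u$. Profits and constants do not have large supports, so the walk stops at some gate $g$.

Since $u+P(g)$ consists of 0-1 vectors, $u$ vanishes on $S(g)$. Since these vectors weigh at most $W=a(X)$, the vector $v$ has maximum weight in $P(g)$.

If $g$ is a sum, let $A=S(g')$ and $B=S(g'')$. These sets are disjoint, again because all vectors are 0-1. The weights of $X\cap A$ and $X\cap B$ are the maximum weights in $P(g')$ and $P(g'')$. Hence $X$ lies in a cell that depends only on $g$.

If $g$ is a maximum, add the items of $S(g)\setminus S(g')$ to $S(g')$, in a fixed order, until the set becomes large. Let $B$ consist of the last item added, and let $A$ be the set just before that step. Then $X\cap B=\emptyset$, and $a(X\cap A)$ is the maximum weight in $P(g')$. Hence $X$ lies in a cell that depends only on $g$ and $g'$. ∎

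**Proposition 2** *Fix $n\ge2$. There are instances with $n$ doubling classes, redundant class bounds and arbitrarily large $W$, for which every pure dynamic program has size at least*

$$W^{1-1/n}\,2^{-O(\sqrt{\log W})}\qquad\text{and at least}\qquad2^{m(n-1)/(2n-1)-O(\sqrt m)} .$$

*In particular, $\tau_n=1-1/n$.*

**Proof:** Let $h$ be a large integer, $L_0=(n-1)^2h$ and $L=n^2h$. Each class has weight $1$, a redundant bound, and one item at each *level* $j=L_0+1,\ldots,L$. Thus $m=n(2n-1)h$. The multiplicity of an item of level $j$ is drawn uniformly and independently from the $2^j$ integers in $[\,j2^j,(j+1)2^j)$. Every outcome gives doubling classes.

Let $W$ be a most frequent subset sum. By complementation, we may take $W\ge a(E)/2$. Then $W=\Theta(h2^L)$, and the number of tight solutions is at least

$$\frac{2^m}{a(E)+1}=\Omega\big(2^{n(n-1)h}/h\big).\tag{6}$$

Call a set large if, for some $t\in\{1,\ldots,L\}$, it contains more than $t$ items of level at most $t$. Since $m>L$, the assumptions of Lemma 1 hold.

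No two large sets are disjoint. Indeed, suppose that two disjoint sets are large, with thresholds $t\le t'$. Counting items gives $n(t-L_0)>t$, so $t>n(n-1)h$. It also gives $n(t'-L_0)>t+t'$, so

$$(n-1)\,t'>n(n-1)h+n(n-1)^2h=(n-1)L,$$

which is impossible. Hence none of the three parts of a cell given by Lemma 1 is large.

It remains to show that a set that is not large has few subsets of any given weight. Let $d=\lceil\sqrt m\rceil$ and $g=4d+2$. List the items of a set by non-decreasing level, and call the set *thin* if its $i$th item has level at least $i+g$ for all $i$. We claim that, with positive probability, no thin set has $d+1$ subsets of equal weight whose incidence vectors are affinely independent.

Fix a thin set, and write $d+1$ affinely independent incidence vectors as the rows of a matrix, with columns in the above order. Append an all-ones column on the right, so that the rank is $d+1$. Call an item column a *pivot* if it is not spanned by the columns to its right. There are exactly $d$ pivots, say in positions $i_1,\ldots,i_d$.

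A space of dimension $c$ contains at most $2^c$ vectors with 0-1 entries, since some $c$ coordinates determine its points (cf. Odlyzko, 1988). We choose the columns from right to left. A pivot has at most $2^{d+1}$ possibilities, and a non-pivot in position $i$ has at most $2^{1+|\{r:\,i_r>i\}|}$. So the number of matrices with the given pivot positions is at most

$$2^{\,d(d+1)+m+\sum_r i_r}.$$

The pivots and the all-ones column are linearly independent. Once the other weights are fixed, at most one choice of the pivot weights therefore gives all rows the same weight. As the set is thin, this choice has probability at most $2^{-\sum_r i_r-gd}$. Summing over at most $2^m$ sets and $2^m$ pivot patterns, the claim fails with probability at most

$$2^{\,3m+d(d+1)-gd}\le2^{-d}<1 .$$

Fix weights for which the claim holds. The subsets of a thin set that have a given weight lie in an affine space of dimension less than $d$, so there are at most $2^d$ of them. In a set that is not large, the $i$th item has level at least $i$, so deleting the first $g$ items leaves a thin set. Such a set has at most $2^{g+d}$ subsets of any given weight.

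Each cell of Lemma 1 thus contains at most $2^{3(g+d)}$ solutions. By (6), the size of the program is at least $2^{n(n-1)h-O(\sqrt h)}$. Both bounds follow, because

$$n(n-1)h=\Big(1-\frac1n\Big)L=\frac{n-1}{2n-1}\,m .\qquad∎$$

The classes of these instances can be merged into one without changing the feasible set. Hence, without the doubling assumption, no exponent below $1$ is possible even for a single class.

## 5 Lower Bound for Binary Classes

The proof of Proposition 2 uses an independent random number for each item. A binary class offers only one random number, its weight $w_i$, for all its items. We show that this is enough to recover the leading term of $1-\tau_n$.

In this section, every class has $b_i=2^{n_i}-1$. The class bounds are then redundant, and Vanderbeck's transformation coincides with the standard one. So the results apply to both.

**Proposition 3** *For every $\varepsilon>0$ and every $n\ge n_0(\varepsilon)$, there are instances with $n$ binary classes and arbitrarily large $W$ for which every pure dynamic program has size $\Omega(W^{1-(1+\varepsilon)/n})$. Hence $\tau_n^{\rm bin}=1-(1+o(1))/n$.*

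The idea is as follows. One class has a prime weight $q$, so that tightness becomes a congruence modulo $q$ on the other classes. Most classes are *short*: together they have just enough digits to reach all residues. A bounded number of classes are *long*: they have many digits and smaller weights. The short classes keep $W$ close to $q$, and the long ones prevent a recursion from splitting the short ones cheaply.

We first need estimates for products of cosines. Estimates of this type are used in the study of integers with prescribed digits (Bourgain, 2013). Say that a random $t\in[0,1)$ is *$D$-smooth at depth $\ell$* if each interval $[v2^{-\ell},(v+1)2^{-\ell})$, with $v$ an integer, has probability at most $D2^{-\ell}$.

**Lemma 2** *Let $t_1,\ldots,t_k$ be independent and $D$-smooth at depth $\ell$, and let $M=k\ell$. For $S\subseteq\{1,\ldots,k\}\times\{0,\ldots,\ell-1\}$, put $\Pi(S)=\prod_{(i,j)\in S}|\cos(\pi2^jt_i)|$.*

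*(i) For each $\varepsilon\in(0,1]$ there is $\gamma_0>0$, depending only on $\varepsilon$, such that*

$$\mathbb E\max_{|S|\ge(1-\gamma_0)M}\Pi(S)=O\big(2^{-M/(1+\varepsilon/2)}\big).$$

*(ii) For each $\gamma\in(0,1)$ there is $c>0$, depending only on $\gamma$, such that*

$$\mathbb E\max_{|S|\ge\gamma M}\Pi(S)=O(2^{-cM}).$$

*The implied constants depend only on $k$, $D$, and $\varepsilon$ or $\gamma$.*

**Proof:** We bound each maximum by a function of the first $\ell$ binary digits of the $t_i$. At the cost of a factor $D^k$, these digits may be taken to be independent and fair.

(i) Choose an integer $u$ with $8u2^{-u}\le2^{-u/(1+\varepsilon/2)}$, and let $\gamma_0=u^{-2}$. For each $i$, form $\lfloor\ell/u\rfloor$ disjoint blocks of $u$ consecutive indices $j$. This gives $N=M/u-O(1)$ blocks.

Consider a block that starts at $j_0$. Let $\xi$ be the fractional part of $2^{j_0}t_i$, let $v=\lfloor2^u\xi\rfloor$, and let $v'=\min\{v,2^u-1-v\}$. With $\|\cdot\|$ denoting the distance to the nearest integer, the product over the block is

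$$\left|\frac{\sin(\pi2^u\xi)}{2^u\sin(\pi\xi)}\right|\le\min\Big\{1,\frac1{2^{u+1}\|\xi\|}\Big\}\le\frac1{1+v'} ,$$

where the ratio is read as $1$ if $\xi=0$. The last bound depends only on digits $j_0+1,\ldots,j_0+u$ of $t_i$, so the bounds of different blocks are independent. Each has mean at most $2u2^{-u}$.

An admissible $S$ contains all but at most $M/u^2$ of the blocks. Summing over the at most $2^N$ possible families of contained blocks, the expectation is at most

$$2^N(2u2^{-u})^{N-M/u^2}=O\big((8u2^{-u})^{M/u}\big)=O\big(2^{-M/(1+\varepsilon/2)}\big).$$

(ii) Choose $u$ with $2^{1-u}\le\gamma/4$. Among the pairs $(i,j)$ with $j+u\le\ell$, call a pair *weak* if digits $j+1,\ldots,j+u$ of $t_i$ are all equal. Each of the other such pairs contributes a factor of at most $\cos(\pi2^{-u})<1$.

The expected number of weak pairs is at most $\gamma M/4$, and changing one digit changes this number by at most $u$. The bounded differences inequality (McDiarmid, 1989) states that such a function of $M$ independent variables exceeds its mean by $z$ with probability at most $\exp(-2z^2/(Mu^2))$. So, except with probability $\exp(-\gamma^2M/(8u^2))$, there are at most $\gamma M/2$ weak pairs. In that case every admissible $S$ has $\Pi(S)\le\cos(\pi2^{-u})^{\gamma M/2-ku}$. ∎

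We now describe the instances. Fix $\varepsilon\in(0,1]$, take $\gamma_0$ from Lemma 2(i), and set $\gamma=\min\{\gamma_0/7,\varepsilon/13\}$. Take $c$ from Lemma 2(ii), and set

$$\delta=\min\{\gamma/9,\ c/3\},\qquad r=\lceil2/(c\delta)\rceil,\qquad d=\lceil5/\delta\rceil .$$

These constants depend only on $\varepsilon$. Fix $n$ such that $k=n-1-r\ge3d/\delta$. Let $q$ be a prime tending to infinity, and put

$$\lambda=\log_2q,\qquad\ell=\lceil(1+\varepsilon)\lambda/k\rceil,\qquad h=\lceil\delta\lambda\rceil,\qquad Q=\lfloor q/2^h\rfloor .$$

The $n$ binary classes, whose random weights are independent, are:

* $k$ short classes, each with $\ell$ items and a weight uniform in $\{1,\ldots,q\}$;
* $r$ long classes, each with $h$ items and a weight uniform in $\{1,\ldots,Q\}$;
* one class of weight $q$, with $\ell+\lceil\log_2n\rceil$ items.

Let $K$ and $H$ be the sets of items in the short and the long classes. For large $q$, we have $(1+\varepsilon)\lambda\le|K|\le3\lambda$, and hence $2^\ell\le q^{3/k}$. For $S\subseteq E$, define

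$$\kappa(S)=\frac{|S\cap K|}{|K|},\qquad\chi(S)=\frac{|S\cap H|}{|H|}.$$

Let $\rho(S)$ be the largest probability with which the weight of a uniformly random subset of $S$ falls in one residue class modulo $q$. Items of the last class do not affect $\rho$. Enlarging $S$ cannot increase $\rho$, as one sees by conditioning on the added items.

**Lemma 3** *With probability tending to $1$, every $S\subseteq E$ satisfies the following.*

*(a) If $\kappa(S)\ge1-7\gamma$, then $\rho(S)\le3/q$.*

*(b) If $\chi(S)\ge\gamma$, then $\rho(S)\le q^{3\delta-1}$.*

*(c) If $\chi(S)\ge\gamma$ and $\kappa(S)\ge\gamma$, then $\rho(S)\le3/q$.*

*(d) In all cases, $\rho(S)\le q^{3\delta-\min\{1,\,(1+\varepsilon)\kappa(S)\}}$.*

**Proof:** Fourier inversion modulo $q$ gives

$$\rho(S)\le\frac1q\sum_{\theta=0}^{q-1}\ \prod_{e\in S}|\cos(\pi a_e\theta/q)| .\tag{7}$$

For a given $\theta$, the factors that come from $K$, or from $H$, form a product as in Lemma 2, with $t_i$ the fractional part of $w_i\theta/q$. Any factor may be dropped for an upper bound.

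(a) If $\theta\ne0$, the $t_i$ of the short classes are uniform on the multiples of $1/q$, and hence $2$-smooth at depth $\ell$. For each $\theta\neq0$, take the maximum of the product over all $S$ with $\kappa(S)\ge1-7\gamma$. By Lemma 2(i), the sum of these maxima has expectation

$$O\big(q\cdot q^{-(1+\varepsilon)/(1+\varepsilon/2)}\big)=o(1).$$

By Markov's inequality, the sum is at most $1$ with probability tending to $1$. Adding the term $\theta=0$ in (7) proves (a).

(b, c) Let $R=2^h$. Call $\theta$ *exceptional* if $\|u\theta/q\|\le1/Q$ for some $u\in\{1,\ldots,R\}$. Each such $u$ is invertible modulo $q$, so there are at most $R(2q/Q+1)=O(q^{2\delta})$ exceptional values. They include $\theta=0$.

Suppose that $\theta$ is not exceptional. By Dirichlet's approximation theorem, there is a reduced fraction $z/u$ with $1\le u\le Q$ and $|\theta/q-z/u|\le1/(uQ)$. Necessarily $u>R$. For $1\le w\le Q$, the point $w\theta/q$ is within $1/u$ of $wz/u$. If $w\theta/q$ lies in a given arc of length $1/R$ modulo $1$, then $wz/u$ is one of at most $u/R+3\le4u/R$ multiples of $1/u$. Each of these arises from at most $2Q/u$ values of $w$. Hence the $t_i$ of the long classes are $8$-smooth at depth $h$.

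We apply Lemma 2(ii) twice.

* Over the non-exceptional $\theta$, the maxima over sets with $\chi(S)\ge\gamma$ have expected sum $O(q\,2^{-crh})=o(1)$.
* Over the exceptional $\theta\ne0$, the maxima over sets with $\kappa(S)\ge\gamma$ have expected sum $O(q^{2\delta}2^{-c|K|})=o(1)$.

With probability tending to $1$, both sums are at most $1$, and (7) gives (c). Using the first sum, and bounding each exceptional term by $1$, gives (b).

(d) A subset of $K$ is encoded injectively by its vector $y\in\{0,\ldots,2^\ell-1\}^k\subseteq\mathbb F_q^k$ of total multiplicities. Its weight modulo $q$ is $w\cdot y$, where $w$ is uniform in $\mathbb F_q^k$. So $d+1$ subsets whose vectors are affinely independent over $\mathbb F_q$ have congruent weights with probability $q^{-d}$.

The probability that this happens inside some $T\subseteq K$ with $|T|\le(1-\delta)\lambda$ is at most

$$2^{|K|}\,q^{(1-\delta)(d+1)}\,q^{-d}\le q^{4-\delta d}\le1/q .$$

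Suppose that it does not happen. Then the subsets of such a $T$ that have a given residue lie in an affine space of dimension less than $d$. Some $d$ coordinates determine the points of that space, so there are at most $2^{\ell d}\le q^{3d/k}\le q^\delta$ such subsets. Thus $\rho(T)\le q^\delta2^{-|T|}$. To obtain (d), take $T\subseteq S\cap K$ of size $\min\{|S\cap K|,\lfloor(1-\delta)\lambda\rfloor\}$ and use $\rho(S)\le\rho(T)$. ∎

**Proof of Proposition 3:** Fix weights that satisfy Lemma 3. Let $b\ge n2^\ell-1$ be the bound of the class of weight $q$, and note that $a(K\cup H)\le qb$. Let $z\in\{0,\ldots,q-1\}$ be a most frequent residue among the weights of the subsets of $K\cup H$, and set $W=qb+z$.

Every subset of $K\cup H$ with residue $z$ extends to exactly one tight solution, and all tight solutions arise in this way. So there are at least $2^{|K\cup H|}/q$ tight solutions, and a cell contains at most $2^{|K\cup H|}\rho(A)\rho(B)\rho(C)$ of them.

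Define the additive set function

$$\varphi(S)=(\tfrac12+2\gamma)\,\kappa(S)+(\tfrac12-2\gamma)\,\chi(S),$$

and call $S$ large if $\varphi(S)>1/2$. Lemma 1 applies for large $q$. Since $\varphi(E)=1$, all three parts of each of its cells have $\varphi\le1/2$. We show that

$$\rho(A)\,\rho(B)\,\rho(C)\le9/q^2 .\tag{8}$$

*Case 1: some part has $\kappa<\gamma$ and $\chi<\gamma$.* That part has $\varphi<\gamma$, so each of the other two parts $S$ has $\varphi(S)>1/2-\gamma$. Since $\chi(S)\le1$, this forces $\kappa(S)>\gamma$. If $\chi(S)\ge\gamma$, then (c) applies to $S$. Otherwise,

$$\kappa(S)>\frac{1-3\gamma}{1+4\gamma}\ge1-7\gamma,$$

and (a) applies. Both parts therefore have $\rho\le3/q$, which gives (8).

*Case 2: every part has $\kappa\ge\gamma$ or $\chi\ge\gamma$.* Write $\rho=q^{-\sigma}$. By (b) and (d), every part has $\sigma\ge\gamma-3\delta$. At least one part has $\chi\ge\gamma$. If two parts do, then by (b) the three values of $\sigma$ add up to at least $2+\gamma-9\delta\ge2$.

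Suppose that only one part $S$ has $\chi(S)\ge\gamma$. Then $\chi(S)>1-2\gamma$, and $\varphi(S)\le1/2$ gives $\kappa(S)\le6\gamma$. The other two parts have values $\kappa',\kappa''\ge\gamma$ with $\kappa'+\kappa''\ge1-6\gamma$. Since $13\gamma\le\varepsilon\le1$,

$$\min\{1,(1+\varepsilon)\kappa'\}+\min\{1,(1+\varepsilon)\kappa''\}\ \ge\ \min\{1+\gamma,\ (1+\varepsilon)(1-6\gamma)\}\ =\ 1+\gamma .$$

By (b) and (d), the values of $\sigma$ again add up to at least $2+\gamma-9\delta\ge2$. This proves (8).

Lemma 1 now gives $2s+1\ge q/9$. As $q\le W\le4n\,q^{1+(1+\varepsilon)/k}$, we obtain $s=\Omega(W^{1-(1+\varepsilon)/k})$. Finally, $k=n-1-r$ with $r$ independent of $n$, so $(1+\varepsilon)/k\le(1+2\varepsilon)/n$ for large $n$. Replacing $\varepsilon$ by $\varepsilon/2$ gives the stated bound, and Proposition 1 gives the matching estimate for $\tau_n^{\rm bin}$. ∎

Proposition 3 needs many classes. A minimum distance argument, in the spirit of the branching program bounds for codes of Okol'nishnikova (1991), gives a weaker bound that covers every $n\ge2$.

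**Proposition 4** *There are instances with two binary classes and arbitrarily large $W$ for which every pure dynamic program has size $\Omega(W^{1/50})$.*

**Proof:** Let $\ell$ be large and $W=2^{2\ell}-1$. The first class has weight $1$ and $2\ell$ items. The second has $\ell$ items and a prime weight $q$ with $2^{\ell-1}<q<2^\ell$. There are $2^\ell$ tight solutions, one for each subset of the second class.

Let $d=\lfloor0.16\,\ell\rfloor$. Consider the nonzero signed sums of at most $d$ distinct powers $2^j$ with $j<2\ell$. The binary entropy of $0.08$ is less than $0.403$, so there are at most $2^{0.806\ell+d}\le2^{0.97\ell}$ such sums. Each has at most two prime factors above $2^{\ell-1}$, whereas there are $\Omega(2^\ell/\ell)$ candidates for $q$. We choose a $q$ that divides none of them. The first-class weights of two distinct tight solutions are distinct and congruent modulo $q$. So the two solutions differ in more than $d$ items.

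Let $T\subseteq E$ be inclusion-wise maximal such that some assignment of the variables in $T$ is shared by at least $2^{\ell-|T|/4}$ tight solutions. Let $\mathcal X$ be the set of these solutions. Since $|T|\le3\ell$, we have $|\mathcal X|>1$, so more than $d$ items lie outside $T$. Call a set large if it has more than $d$ items outside $T$, and apply Lemma 1.

Let $X,X'\in\mathcal X$ lie in the same cell. Replacing $X\cap A$ by $X'\cap A$ gives a tight solution that differs from $X$ in at most $d$ items, and hence equals $X$. So $X$ and $X'$ agree on $A$, and likewise on $B$. The members of $\mathcal X$ in the cell therefore share an assignment of $T\cup A\cup B$, a set of at least $|T|+d+1$ items. By the maximality of $T$, there are at most $|\mathcal X|\,2^{-(d+1)/4}$ of them. Hence $2s+1\ge2^{(d+1)/4}\ge W^{1/50}$. ∎

These results do not determine $\tau_n^{\rm bin}$ for any individual $n\ge2$. Whether it equals $1-1/n$, as it does for doubling classes, is left open.
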